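# A SIMPLER ANALYSIS OF STRATEGYPROOF LINEAR CONTEXTUAL BANDITS WITH PRIVATE CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a bandit algorithm relies on contexts supplied by its users, a user may lie in order to escape exploration. Anonymous (2026) recently determined the price of removing this incentive. Every strategyproof policy has worst-case regret $\Omega(\min\{M,d\}^{2/3}T^{2/3})$, and the algorithm CGT-UCB has regret $\widetilde O(M^{1/3}d^{2/3}T^{2/3})$ together with a polylogarithmic problem-dependent bound. We give simpler proofs of these results at full strength. First, we show that the lower bound needs no information theory. A single explicit instance is hard for all strategyproof policies, even those that know the reward parameter, and the proof only counts how often a Gaussian random walk is negative. Second, we derive the frequentist, Bayesian and problem-dependent guarantees of CGT-UCB from one per-round inequality, with the same or smaller constants. As a by-product, we show that the factor $M^{1/3}$ in the upper bound is necessary.

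## 1 INTRODUCTION

Many learning systems must ask people for the information on which their decisions depend. A clinical trial, for instance, chooses a treatment from the symptoms that a patient describes. The trial gains from testing uncertain treatments, but the patient wants the one that currently looks best, and may describe different symptoms to obtain it. A contextual bandit policy is called strategyproof if such a report never pays, as judged by a public estimate of the rewards.

Incentives are known to slow learning in several related models. In pay-per-click auctions, deterministic truthful mechanisms have regret of order $T^{2/3}$ (Babaioff et al., 2009; Devanur & Kakade, 2009). When myopic agents choose their own actions, Banihashem et al. (2023) prove linear regret on a fixed instance. Their proof uses anti-concentration of rewards drawn in advance, and never compares similar instances.

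The private-context problem was introduced by Hu & Duan (2025), who make Thompson sampling truthful through a linear program (LP). The work closest to ours is Anonymous (2026), which we call the *source paper*. Its main result is that the minimax regret under strategyproofness is $T^{2/3}$ up to logarithmic factors (its Theorems 3 and 4), and that the algorithm attaining this rate also has polylogarithmic problem-dependent regret (its Theorem 5). Its proofs are the only ones we know. They obtain the lower bound by showing that no policy can cheaply identify one parameter among $2^d$ candidates, and the upper bounds through three separate regret calculations. This leads to our question:

*How much of this machinery does the $T^{2/3}$ rate require?*

Table 1: Comparison of proofs, for $M$ types and dimension $d$.

| Result | Source paper | This paper |
|---|---|---|
| Lower bound $\Omega(\min\{M,d\}^{2/3}T^{2/3})$ | $2^d$ instances, Bretagnolle–Huber inequality, KL chain rule, Gaussian tail series, Chernoff bound, hypercube averaging | One instance, a pathwise count, Chebyshev's inequality (Thm. 1) |
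| Three upper bounds for CGT-UCB | Two auxiliary lemmas, three regret calculations | One per-round inequality, summed once (Thm. 3) |
| Necessity of $M^{1/3}$ | Open | The proof of Thm. 1 with repeated types (Thm. 2) |

We make two contributions, compared with the source paper in Table 1.

- **A lower bound from one instance.** Section 3 keeps the source paper's pattern of rare and common types, and its observation that strategyproofness ties their action probabilities together. We replace the entire testing argument with a count of the rounds in which the public estimate has the wrong sign. This use of anti-concentration is in the spirit of Banihashem et al. (2023), although here it must handle every strategyproof policy.
- **One inequality for all upper bounds.** Section 4 analyzes CGT-UCB with its original parameters. The ingredients are those of the source paper: optimism, the retention constraint and the elliptical potential. The simplification is a two-case inequality that makes separate Bayesian and problem-dependent analyses unnecessary.

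We assume no result of the source paper. The only results quoted are two standard confidence bounds, stated in Appendix C and used only for the upper bounds.

## 2 PROBLEM FORMULATION

We use the model of the source paper. There are types $\mathcal M=\{1,\dots,M\}$, actions $\mathcal K=\{1,\dots,K\}$ and known features $\phi(m,a)\in\mathbb R^d$ with $\|\phi(m,a)\|_2\le1$. The horizon is $T\ge2$.

In round $t$, an agent arrives with a private type $I_t$, drawn independently from a distribution $\boldsymbol\beta$ with $\beta_{\min}=\min_m\beta_m>0$. If she reports $m$, the policy plays $A_t=a$ with probability $\pi_a(m\mid\mathcal F_t)$, where $\mathcal F_t$ is the history before round $t$. The reward is $r_t=\langle x_t,\theta^*\rangle+\eta_t$, where $x_t=\phi(I_t,A_t)$. We write
$$\Delta_{m,a}=\max_{a'}\langle\phi(m,a')-\phi(m,a),\theta^*\rangle,$$
and let $\Delta_{\max}$ be the largest gap and $\Delta_{\min}$ the smallest positive gap.

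In the **frequentist** model, $\|\theta^*\|_2\le L/2$, so $\Delta_{\max}\le L$, and $\eta_t$ is $\sigma$-sub-Gaussian given $(\mathcal F_t,I_t,A_t)$. In the **Bayesian** model, $\theta^*\sim\mathcal N(\mu_0,\Sigma_0^{-1})$ and the noise is independent $\mathcal N(0,\sigma^2)$. Under truthful reporting, the public estimate in both models is
$$\hat\theta_t=W_t^{-1}\Big(W_1\hat\theta_1+s^{-2}\sum_{j<t}x_jr_j\Big),\qquad W_t=W_1+s^{-2}\sum_{j<t}x_jx_j^\top.\tag{1}$$
The frequentist model takes $(\hat\theta_1,W_1,s)=(0,\lambda I_d,1)$ with $\lambda>0$, which gives ridge regression. The Bayesian model takes $(\mu_0,\Sigma_0,\sigma)$, which gives the posterior $\mathcal N(\hat\theta_t,W_t^{-1})$.

**Definition 1** (Strategyproofness). *A policy is strategyproof if, after every history and for all types $m,j$,*
$$\sum_a\big(\pi_a(m\mid\mathcal F_t)-\pi_a(j\mid\mathcal F_t)\big)\langle\phi(m,a),\hat\theta_t\rangle\ge0.\tag{2}$$

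As in the source paper, agents report truthfully to such a policy. All policies below are strategyproof.

**Definition 2** (Regret). *The regret on an instance $\nu=(\theta^*,\mathcal K,\mathcal M,\phi,\boldsymbol\beta)$ is $R_T(\pi;\nu)=\mathbb E\sum_{t\le T}\Delta_{I_t,A_t}$. The problem-independent regret $R_T(\pi)$ is its supremum over frequentist instances. The Bayesian regret $\mathrm{BR}_T(\pi)$ is its average over the prior.*

## 3 THE GENERIC LOWER BOUND

We first exhibit one instance on which every strategyproof policy has large regret. We then repeat its types to improve the dependence on $M$. Let $\Phi$ be the standard normal distribution function, and for $\sigma>0$ set
$$c_\sigma=\frac1{16}\,\Phi\Big(-\sqrt{\tfrac18+\tfrac1{4\sigma^2}}\Big).$$

### 3.1 Regret Lower Bound on a Single Instance

**Theorem 1.** *Let $M,d,K\ge2$, $L>2$ and $n=\min\{M,d,K\}-1$. Suppose that*
$$T\ge\max\Big\{8\sigma^2n^2,\ \ \sigma^2n^2\Big(\frac{n}{L^2/4-1}\Big)^{3/2},\ \ 16n\Big\}.\tag{3}$$
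*There is a frequentist instance $\nu$, with $\mathcal N(0,\sigma^2)$ noise, on which every strategyproof policy satisfies*
$$R_T(\pi;\nu)\ge c_\sigma(\sigma nT)^{2/3}.$$
*In particular, for every $K\ge\min\{M,d\}$ the minimax regret is $\Omega(\min\{M,d\}^{2/3}T^{2/3})$.*

Theorem 1 contains Theorem 3 of the source paper. There the number of actions is chosen as $K=\min\{M,d+1\}$, the implied constant also depends on $\sigma$, and the condition on $T$ implies (3) because $n\le K-1$ and $n\le d$. Our statement is stronger in that the instance is chosen before the policy, so the policy may have $\theta^*$ built into it.

The idea is as follows. Each of $n$ rare types has its own good action, which is better than its other actions by $\delta$. Over the first $\sigma^2/\delta^2$ or so plays of that action, its public estimate is negative a constant fraction of the time, in expectation. At those times the rare type wants to avoid the action. The policy can then assign it only by assigning it to the common types too, at an expected cost of $n$ per play. For each rare type, the policy therefore pays about $n\sigma^2/\delta^2$ to get through these plays, or about $\delta T/n$ for giving up. The two costs agree when $\delta^3=\sigma^2n^2/T$. Appendix A.1 gives the proof.

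The obstacle is thus the cost of moving the prescribed public estimate, which remains even when the policy has nothing to learn.

### 3.2 Dependence on the Number of Types

**Theorem 2.** *Let $K\ge M\ge2$, $d\ge2$ and $L>2$. For all sufficiently large $T$, there is a frequentist instance on which every strategyproof policy has regret*
$$\Omega\big(M^{1/3}\min\{M,d\}^{1/3}T^{2/3}\big),$$
*with an implied constant depending only on $\sigma$.*

The only change is that several rare types share a coordinate while keeping distinct good actions. Appendix A.2 gives the proof and an explicit condition on $T$.

## 4 CONFIDENCE-GATED TRUTHFUL UCB

We now turn to the source paper's algorithm, restated as Algorithm 1. It proposes an optimistic action for each type whose uncertainty is large, and a greedy action for the others. An LP then finds the nearest strategyproof policy that retains a share of each optimistic proposal. We omit the index $t$ from quantities computed within a round.

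---

**Algorithm 1** CGT-UCB (Anonymous, 2026), round $t$

*Phase 1: Proposal.*

1. Set $\hat\mu_m(a)=\langle\phi(m,a),\hat\theta_t\rangle$ and $w_m(a)=\rho_t\|\phi(m,a)\|_{W_t^{-1}}$.
2. For each type $m$, choose $\hat a_m\in\arg\max_a\hat\mu_m(a)$ and $b_m\in\arg\max_a\{\hat\mu_m(a)+w_m(a)\}$, and set
$$U_m=\hat\mu_m(b_m)+w_m(b_m)-\hat\mu_m(\hat a_m)+w_m(\hat a_m).$$
3. Call the types in $\mathcal M_t=\{m:\sqrt{\beta_m}\,U_m\ge\varepsilon_t\}$ *active*. Let $p_m$ be the point mass on $b_m$ if $m$ is active, and on $\hat a_m$ otherwise.

*Phase 2: Policy.*

4. Choose distributions $q_m$ on $\mathcal K$ that minimize $\sum_m\beta_m\|q_m-p_m\|_1$, subject to (2) for $\pi(m\mid\mathcal F_t)=q_m$ and to the retention constraint
$$q_m(b_m)\ge1/|\mathcal M_t|\qquad\text{for all }m\in\mathcal M_t.\tag{4}$$
5. On report $m$, draw $A_t\sim q_m$ and update (1).

---

The LP is feasible. If some type is active, give every type the average of the active proposals. If no type is active, take $q=p$, since a greedy policy satisfies (2). Hence the algorithm is well defined and strategyproof.

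To treat both models together, we use the following notation.

| | Frequentist | Bayesian |
|---|---|---|
| $\rho_t$ | $\sigma\sqrt{2\log T+d\log(1+t/(\lambda d))}+\sqrt\lambda L$ | $\sqrt{d+2\sqrt{2d\log T}+4\log T}$ |
| $D$ | $L$ | $\mathbb E[\Delta_{\max}]$ |
| $D_2$ | $L$ | $\sqrt{\mathbb E[\Delta_{\max}^2]}$ |
| $\mathrm{Reg}_T$ | $R_T(\pi^{\text{CGT-UCB}};\nu)$ | $\mathrm{BR}_T(\pi^{\text{CGT-UCB}})$ |

We assume $D>0$, since otherwise the regret is zero. Set
$$\Gamma=d\max\{s^2,\lambda_{\max}(W_1^{-1})\}\log\frac{\operatorname{tr}W_1+T/s^2}{d\,(\det W_1)^{1/d}},$$
$$H=D\rho_T^2\Gamma,\qquad S=\sum_m\sqrt{\beta_m},\qquad\varepsilon_t=\Big(\frac{8H}{St}\Big)^{1/3}.\tag{5}$$
In the frequentist model, $\Gamma=d\max\{1,\lambda^{-1}\}\log(1+T/(\lambda d))$. These are exactly the parameters in equations (12)–(14) of the source paper.

**Theorem 3.** *With these parameters, CGT-UCB is strategyproof and has the following guarantees.*

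*(a) In both models,*
$$\mathrm{Reg}_T\le5H^{1/3}M^{1/3}T^{2/3}+D_2\in\widetilde O\big(d^{2/3}M^{1/3}T^{2/3}\big).$$

*(b) In the frequentist model, if every type has a unique optimal action, then*
$$\mathrm{Reg}_T\le\frac{(12+8M)H}{\beta_{\min}\Delta_{\min}^2}+L\in O\Big(\frac{Md^2\log^2T}{\beta_{\min}\Delta_{\min}^2}\Big).$$

Part (a) is Theorem 4 of the source paper, with identical constants. Part (b) is its Theorem 5, with $12+8M$ in place of $20+8M$. As there, the asymptotic forms suppress $L$, $\sigma$, $\lambda$ and the constants of the prior. Appendix B obtains both parts from a single bound. Part (b) is consistent with Theorem 1 because the gap of the hard instance is of order $T^{-1/3}$.

## 5 CONCLUSION

We reproved the minimax theorem for strategyproof linear bandits with private contexts, along with its problem-dependent companion. The lower bound reduces to a count along random walks on one instance, and the upper bounds reduce to one per-round inequality.

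For $K\ge M\ge d$ and large $T$, Theorems 2 and 3 agree in both $M$ and $T$ up to logarithmic factors. A factor of $d^{1/3}$ still separates them, and we do not know which side can be improved.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A MISSING DETAILS FOR SECTION 3

### A.1 Proof of Theorem 1

**The instance.** Let $\delta=(\sigma^2n^2/T)^{1/3}$. Condition (3) says that
$$\delta\le\tfrac12,\qquad1+n\delta^2\le L^2/4,\qquad T\ge16n.$$
Types $1,\dots,n$ are *rare*, each with probability $1/(2n)$. The remaining types are *common* and share probability $1/2$ equally. Set $\phi(i,i)=e_i$ for rare $i$, set $\phi(m,K)=e_d$ for common $m$, and let all other features be zero. Take
$$\theta^*=\delta(e_1+\dots+e_n)+e_d,$$
so that $\|\theta^*\|_2\le L/2$. A rare type $i$ loses $\delta$ unless it receives action $i$. A common type loses $1$ unless it receives action $K$.

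Call a round with $I_t=A_t=i$ a *pull* of the rare type $i$. Draw the rewards of its successive pulls in advance, as independent $\mathcal N(\delta,\sigma^2)$ variables that are also independent of the arrivals. This is the usual reward-stack representation (Lattimore & Szepesvári, 2020, Section 4.6). Let $Y_{i,j}$ be the sum of the first $j$ of these rewards. Since $W_t$ is diagonal, after $j$ pulls of $i$ we have
$$\hat\theta_t^{(i)}=Y_{i,j}/(\lambda+j).\tag{6}$$

Fix a strategyproof policy. Let $T_i$ count the arrivals of type $i$, let $N_i\le T_i$ count its pulls, and let $Z_i$ count its pulls made while $\hat\theta_t^{(i)}<0$.

**A pull with a negative estimate costs $n$.** If $\hat\theta_t^{(i)}<0$, then (2) for type $i$ gives $\pi_i(m\mid\mathcal F_t)\ge\pi_i(i\mid\mathcal F_t)$ for every $m$. On such histories,
$$\Pr(I_t\text{ is common},\,A_t=i\mid\mathcal F_t)\ge\tfrac12\pi_i(i\mid\mathcal F_t)=n\Pr(I_t=A_t=i\mid\mathcal F_t).\tag{7}$$
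Taking expectations and summing over $t$ and $i$, the common types have regret at least $n\sum_i\mathbb E[Z_i]$. Adding the regret of the rare types gives
$$R_T(\pi;\nu)\ge\sum_{i=1}^n\mathbb E[C_i],\qquad C_i:=\delta(T_i-N_i)+nZ_i.\tag{8}$$

**Both stopping and continuing are costly.** Let
$$h=\Big\lceil\frac{\sigma^2}{8\delta^2}\Big\rceil=\Big\lceil\frac{\delta T}{8n^2}\Big\rceil\le\frac T{16n}+1\le\frac T{8n},$$
and let $f_i\in[0,1]$ be the fraction of $Y_{i,1},\dots,Y_{i,h}$ that are negative. Suppose that $T_i\ge T/(4n)$.

- If $N_i\le h$, then $\delta(T_i-N_i)\ge\delta T/(8n)$.
- If $N_i>h$, then pulls $2,\dots,h+1$ all take place. By (6), $nZ_i\ge nhf_i\ge f_i\,\delta T/(8n)$.

Hence, on every sample path,
$$C_i\ge\frac{\delta T}{8n}\,f_i\,\mathbf 1\{T_i\ge T/(4n)\}.\tag{9}$$

**Taking expectations.** The right side of (9) does not involve the policy, and $f_i$ is independent of $T_i$. Since $T_i$ is binomial with mean $T/(2n)$, Chebyshev's inequality gives
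$$\Pr\big(T_i<T/(4n)\big)\le8n/T\le1/2.$$
For $1\le j\le h$ we have $\delta^2j/\sigma^2\le\frac18+\delta^2/\sigma^2\le\frac18+\frac1{4\sigma^2}$, and so
$$\Pr(Y_{i,j}<0)=\Phi(-\delta\sqrt j/\sigma)\ge16c_\sigma.$$
Thus $\mathbb E[f_i]\ge16c_\sigma$. Substituting (9) into (8) yields
$$R_T(\pi;\nu)\ge n\cdot\frac{\delta T}{8n}\cdot16c_\sigma\cdot\frac12=c_\sigma\delta T=c_\sigma(\sigma nT)^{2/3}.\qquad\square$$

### A.2 Proof of Theorem 2

Let $k=\min\{M,d\}-1$, and now take $n=k\lfloor(M-1)/k\rfloor$, so that $(M-1)/2\le n\le M-1$. Set $\delta=(\sigma^2nk/T)^{1/3}$, and let $T$ be large enough that
$$\delta\le\tfrac12,\qquad1+k\delta^2\le L^2/4,\qquad T\ge16k.$$
Use the instance of Appendix A.1 with $n$ rare types, divided into $k$ groups of equal size. Set $\phi(i,i)=e_\ell$ for each type $i$ in group $\ell$, and take $\theta^*=\delta(e_1+\dots+e_k)+e_d$.

Define $T_\ell$, $N_\ell$, $Z_\ell$ and $Y_{\ell,j}$ by pooling the arrivals and pulls of group $\ell$. Then (6) holds for coordinate $\ell$. Whenever $\hat\theta_t^{(\ell)}<0$, inequality (7) holds for every type $i$ in that group. The actions $i$ are distinct, so
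$$R_T(\pi;\nu)\ge\sum_{\ell=1}^k\mathbb E[C_\ell],\qquad C_\ell:=\delta(T_\ell-N_\ell)+nZ_\ell.$$
The threshold $h=\lceil\sigma^2/(8\delta^2)\rceil=\lceil\delta T/(8nk)\rceil$ satisfies $h\le T/(8k)$ and $nh\ge\delta T/(8k)$. The same two cases give
$$C_\ell\ge\frac{\delta T}{8k}\,f_\ell\,\mathbf 1\{T_\ell\ge T/(4k)\}.$$
Here $T_\ell$ is binomial with mean $T/(2k)$, so the indicator has expectation at least $1/2$. It is independent of $f_\ell$, and $\mathbb E[f_\ell]\ge16c_\sigma$ as before. Therefore
$$R_T(\pi;\nu)\ge c_\sigma\delta T=c_\sigma(\sigma^2nk)^{1/3}T^{2/3}.$$
Since $n\ge M/4$ and $k\ge\min\{M,d\}/2$, the theorem follows. $\square$

## B MISSING DETAILS FOR SECTION 4

### B.1 The Per-Round Inequality

Call $g\ge0$ a *margin* if each type $m$ has at most one action with $\sqrt{\beta_m}\,\Delta_{m,a}<g$. Such an action, if it exists, is optimal. The value $g=0$ is always a margin. When optimal actions are unique, so is $g=\sqrt{\beta_{\min}}\,\Delta_{\min}$.

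In round $t$, define
$$G_t=\sum_{m,a}\beta_mq_m(a)\Delta_{m,a},\qquad z_t=4\sum_{m,a}\beta_mq_m(a)w_m(a)^2,\qquad\mathcal E_t=\{\|\hat\theta_t-\theta^*\|_{W_t}\le\rho_t\}.$$

**Lemma 1.** *On $\mathcal E_t$, every margin $g$ satisfies*
$$G_t\le S\varepsilon_t\mathbf 1\{\varepsilon_t>g\}+\frac{\Delta_{\max}\,z_t}{\max\{\varepsilon_T^2,\ g^2/M\}}.\tag{10}$$

*Proof.* Put $u_m=2w_m(b_m)$. The action $b_m$ has the largest value of $\hat\mu_m+w_m$, while $\hat\mu_m(b_m)\le\hat\mu_m(\hat a_m)$. Hence $w_m(\hat a_m)\le w_m(b_m)$, and so $U_m\le u_m$.

On $\mathcal E_t$, the mean reward of $(m,a)$ lies within $w_m(a)$ of $\hat\mu_m(a)$, by Cauchy–Schwarz. In particular, the best mean of type $m$ is at most $\hat\mu_m(b_m)+w_m(b_m)$. It follows that
$$\Delta_{m,\hat a_m}\le U_m\le u_m,\qquad\Delta_{m,b_m}\le u_m.\tag{11}$$

*Case 1: some active type has $\sqrt{\beta_m}\,u_m\ge g$.* By (4),
$$z_t\ge\frac1{|\mathcal M_t|}\sum_{m\in\mathcal M_t}\beta_mu_m^2.$$
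Every summand is at least $\varepsilon_t^2\ge\varepsilon_T^2$, and one is at least $g^2$. Thus $z_t\ge\max\{\varepsilon_T^2,g^2/M\}$, and the second term of (10) is at least $\Delta_{\max}\ge G_t$.

*Case 2: no active type has $\sqrt{\beta_m}\,u_m\ge g$.* By (11) and the definition of a margin, $b_m$ and $\hat a_m$ both equal the optimal action for every active type. The proposal $p$ is then greedy for all types and satisfies both (2) and (4), so the LP returns $q=p$.

Active types have no regret. An inactive type has $\sqrt{\beta_m}\,\Delta_{m,\hat a_m}<\varepsilon_t$ by (11), and this gap is zero if $\varepsilon_t\le g$. Summing with weights $\sqrt{\beta_m}$ bounds $G_t$ by the first term of (10). $\square$

### B.2 Proof of Theorem 3

Strategyproofness was shown in Section 4. Fix a margin $g$, with $g=0$ in the Bayesian model. Given $\mathcal F_t$ and $\theta^*$, the pair $(I_t,A_t)$ equals $(m,a)$ with probability $\beta_mq_m(a)$. Therefore $\mathrm{Reg}_T=\sum_t\mathbb E[G_t]$, and Lemma 2 below gives
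$$\sum_t\mathbb E[\Delta_{\max}z_t]\le4\rho_T^2\,\mathbb E\Big[\Delta_{\max}\sum_t\|x_t\|_{W_t^{-1}}^2\Big]\le8H.$$

Let $\tau\le T$ be the last round with $\varepsilon_\tau>g$. If there is none, the first term of (10) always vanishes. Otherwise, $\sum_{t\le\tau}t^{-1/3}\le\frac32\tau^{2/3}$ and (5) give
$$\sum_{t\le\tau}S\varepsilon_t\le\tfrac32S\tau\varepsilon_\tau=\frac{12H}{\varepsilon_\tau^2}\le\frac{12H}{\max\{\varepsilon_T^2,g^2\}}.$$

By Lemma 3 below, the rounds in which $\mathcal E_t$ fails contribute at most $D_2$. Summing (10) therefore yields
$$\mathrm{Reg}_T\le\frac{12H}{\max\{\varepsilon_T^2,\ g^2\}}+\frac{8H}{\max\{\varepsilon_T^2,\ g^2/M\}}+D_2.\tag{12}$$

For $g=0$, the right side equals $20H/\varepsilon_T^2+D_2=5H^{1/3}(ST)^{2/3}+D_2$. Since $S\le\sqrt M$, this proves (a). Taking $g=\sqrt{\beta_{\min}}\,\Delta_{\min}$ and keeping the second entry of each maximum proves (b). $\square$

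## C TECHNICAL LEMMAS

Both lemmas are standard and do not involve incentives. The first is the elliptical potential lemma (see Abbasi-Yadkori et al., 2011).

**Lemma 2.** *On every sample path, $\sum_{t\le T}\|x_t\|_{W_t^{-1}}^2\le2\Gamma$.*

*Proof.* Let $v=\max\{s^2,\lambda_{\max}(W_1^{-1})\}$ and $y_t=\|x_t\|_{W_t^{-1}}^2$, so that $y_t\le v$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$y_t\le2v\log(1+y_t/v)\le2v\log(1+y_t/s^2)=2v\log\frac{\det W_{t+1}}{\det W_t}.$$
Sum over $t$ and apply the AM–GM bound $\det W_{T+1}\le\big((\operatorname{tr}W_1+T/s^2)/d\big)^d$. $\square$

**Lemma 3.** *In both models, $\sum_{t\le T}\mathbb E[\Delta_{\max}\mathbf 1\{\mathcal E_t^c\}]\le D_2$.*

*Proof.* In the frequentist model we use Theorem 2 of Abbasi-Yadkori et al. (2011). For ridge regression with adaptively chosen features and conditionally $\sigma$-sub-Gaussian noise, it states that with probability at least $1-\xi$, for all $t$,
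$$\|\hat\theta_t-\theta^*\|_{W_t}\le\sigma\sqrt{2\log(1/\xi)+\log(\det W_t/\lambda^d)}+\sqrt\lambda\,\|\theta^*\|_2.$$
Taking $\xi=1/T$ and using $\det W_t\le(\lambda+t/d)^d$ gives $\Pr(\mathcal E_t^c)\le1/T$. The claim follows from $\Delta_{\max}\le L$.

In the Bayesian model, $\|\hat\theta_t-\theta^*\|_{W_t}^2$ has the $\chi_d^2$ distribution given $\mathcal F_t$. Lemma 1 of Laurent & Massart (2000) gives
$$\Pr\big(\chi_d^2\ge d+2\sqrt{dx}+2x\big)\le e^{-x}\qquad\text{for }x>0.$$
Taking $x=2\log T$ yields $\Pr(\mathcal E_t^c)\le T^{-2}$. By Cauchy–Schwarz, each summand is then at most $\sqrt{\mathbb E[\Delta_{\max}^2]}/T=D_2/T$. $\square$
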